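# Universally Optimal Pure Exploration for Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with $N$ samples must choose one good arm from an unlimited supply drawn from an unknown reservoir. For Bernoulli arms, Gong and Sellke showed that the minimax failure probability is $\exp(-(c+o(1))N/\log^2N)$ for an explicit $c$. We determine the optimal failure probability reservoir by reservoir, for multi-parameter and nonparametric arms and any continuous measure of quality. Under mild regularity it is $\exp(-(D^2/2+o(1))N/\log^2N)$, where $D$ is the inradius of the set of good arms in the intrinsic Fisher–Rao metric of the reservoir's support.

Moreover, a single sampling rule attains all of these exponents at once. It knows neither the statistical model, the reservoir, the objective, the target quality nor the budget, yet it matches the best algorithm that knows all five. Fixed budget exploration with infinitely many arms thus has a uniformly optimal algorithm, which is known to be impossible with finitely many arms.

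## 1 Introduction

In pure exploration, a learner samples arms adaptively and is judged only by the arm it finally chooses. A basic goal of the theory is to find a *complexity*: an instance-dependent performance limit that one algorithm attains on every instance. For fixed confidence best arm identification this was achieved in [GK16]. Qin [Qin22] asked for the fixed budget analogue, and with finitely many arms the answer is negative [Deg23, Gol26].

With infinitely many arms, even the scale of the problem changes. Grossman and Moshkovitz [GM20] and Gong and Sellke [GS23] considered Bernoulli arms, a constant fraction of which have mean at least $\alpha$. By [GS23], the minimax probability of returning an arm with mean below $\beta<\alpha$ is
$$
\exp\Big(-(c_{\alpha,\beta}+o(1))\frac{N}{\log^2N}\Big),\qquad c_{\alpha,\beta}=\frac12\Big(\int_\beta^\alpha\frac{dx}{\sqrt{x(1-x)}}\Big)^2. \tag{1.1}
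$$
Their algorithm compares running means with thresholds tuned to $\alpha$, $\beta$, $N$ and the Bernoulli model.

We find the general law behind (1.1) and show that it can be attained with no tuning at all. For regular reservoirs, this answers the infinite-armed version of Qin's question affirmatively.

### 1.1 Problem Formulation

Outcomes lie in a compact metric space $\mathcal X$, such as a finite set or $[-\infty,\infty]^d$. Let $\mathcal P$ be the space of probability measures on $\mathcal X$ with the weak topology, which is compact and metrizable. A *reservoir* is a probability measure $\mu$ on $\mathcal P$, and $S_\mu$ is its support. The arms $i=1,2,\dots$ have unobserved laws $P_i$ drawn i.i.d. from $\mu$. Sampling arm $i$ yields an independent outcome with law $P_i$.

An *objective* is a continuous function $F:\mathcal P\to\mathbb R$. By Tietze extension, it is enough for $F$ to be continuous on a closed model containing $S_\mu$. An *$N$-sample algorithm* collects $N$ samples adaptively, possibly with randomization, and outputs an arm $i^*$. It *fails at level $\beta$* if $F(P_{i^*})\le\beta$.

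We normalize the Hellinger distance as
$$
h(P,Q)=2\Big(\int(\sqrt{dP}-\sqrt{dQ})^2\Big)^{1/2}.
$$
For closed $S\subseteq\mathcal P$, the *intrinsic Fisher–Rao distance* $d_S(A,B)$ is the infimum of those $\ell$ for which some $1$-Lipschitz curve $\gamma:[0,\ell]\to(S,h)$ starts in $A$ and ends in $B$. It is $\infty$ if there is no such curve. In a smooth parametric family, this is the geodesic distance of the Fisher information metric [Rao45]. Set
$$
c_\mu(\beta)=\frac12\,\sup_{P\in S_\mu}d_{S_\mu}\big(P,\{F\le\beta\}\big)^2 . \tag{1.2}
$$

**Theorem 1.1 (Informal).** *One sampling rule, depending only on $\mathcal X$, has failure probability at most*
$$
\exp\Big(-(c_\mu(\beta)-o(1))\frac N{\log^2N}\Big)
$$
*for every $\mu$, $F$ and $\beta$. If $\mu$ is admissible, then for all but countably many $\beta$ no algorithm has a better exponent, even if it knows $\mu,F,\beta$ and $N$.*

When $0<c_\mu(\beta)<\infty$, the budget needed for failure probability $\delta$ is therefore $(c_\mu(\beta)^{-1}+o(1))\log(1/\delta)(\log\log(1/\delta))^2$.

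### 1.2 Further Notation

We write $\mathrm{KL}$ for relative entropy and $\|\cdot\|$ for the maximum norm on probability vectors. Pinsker's inequality gives $\mathrm{KL}(p\|q)\ge2\|p-q\|^2$. We use the standard facts that $h$ dominates total variation and does not increase under Markov kernels. For an event $E$ concerning an $N$-sample algorithm, put
$$
\mathcal E_N[E]=\frac{\log^2N}{N}\,\log\frac1{\mathbb P[E]} .
$$

### 1.3 Related Work

Infinite-armed bandits were studied in [BCZHS97], and their pure exploration version in [CV15, AAKA18]. The work [dHCMC21] treats reservoirs with a gap below the optimal mean. Anytime algorithms that adapt to an unknown reservoir appear in [ZSSJ23, Pil25]. These guarantees concern the mean and lose logarithmic factors, so they do not determine the constant at the scale $N/\log^2N$.

With finitely many arms, adaptation under a fixed budget has an unavoidable cost [CL16]. Degenne [Deg23] proved that no complexity exists for two Bernoulli arms or for many Gaussian arms. Goldberger [Gol26] extended this to three or more arms in any one-parameter natural exponential family. Nonparametric finite-armed bounds are given in [BGS23].

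The closest work is [GS23], from which we take two ideas. The first is an adversary that degrades each arm at constant Fisher speed in logarithmic time. We implement it by a different change of measure, which needs no estimates on posteriors. The second is an exponential moment bound for the time spent on discarded arms, applied to moving thresholds as in [GM20]. We use it only in a preliminary phase. The sample schedule of our main phase is that of Successive Rejects and Sequential Halving [ABM10, KKS13]. The rules for eliminating arms and for choosing where to start appear to be new.

### 1.4 Detailed Overview of Main Results

#### One Algorithm for Every Reservoir and Objective

The upper bound makes no assumption on the reservoir.

**Theorem 1.2.** *There is an infinite-horizon sampling rule depending only on $\mathcal X$, and an output $i^*$ computed from $F$ and the first $N$ steps, such that the following hold for every objective $F$ and every $\beta$.*

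*(a) For every reservoir $\mu$,*
$$\liminf_{N\to\infty}\mathcal E_N[F(P_{i^*})\le\beta]\ge c_\mu(\beta).$$

*(b) Let $A\subseteq S\subseteq\mathcal P$ be closed and $\eta>0$. For every sequence of reservoirs with $\mu_N(S)=1$ and $\mu_N(A)\ge\eta$,*
$$\liminf_{N\to\infty}\mathcal E_N[F(P_{i^*})\le\beta]\ge\tfrac12\,d_S(A,\{F\le\beta\})^2.$$

The obvious plan is to estimate $S_\mu$ and rank arms by their distance from the bad set. The obstacle is that $d_S$ is discontinuous in $S$, and a part of the reservoir too rare to observe can create a shortcut. Our algorithm never estimates this geometry. It combines three rules.

1. *Eliminate the arms whose empirical laws have traveled farthest.* The survivor can then travel far only if the whole population does, which is very unlikely.
2. *Eliminate isolated arms.* A large crowd of empirical laws is overwhelmingly unlikely to gather away from $S_\mu$. Hence the survivor's path stays near the unknown support.
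3. *Restart where the last survivor traveled farthest.* This spends almost all of the budget at starting points from which failure is most expensive.

None of these rules refers to $F$.

#### A Matching Lower Bound for Each Reservoir

**Definition 1.3.** A reservoir $\mu$ with support $S$ is *admissible* if it satisfies (A1) and at least one of (A2), (A2′).

- **(A1)** As $r\to0$, $\ \inf_{P\in S}\mu\{Q:h(P,Q)\le r\}\ge\exp(-e^{o(1/r)})$.
- **(A2)** The laws in $S$ are mutually absolutely continuous, $\sup_{P,Q\in S}\mathbb E_P\log^2\frac{dP}{dQ}<\infty$, and $\mathrm{KL}(P\|Q)\le(\frac12+o(1))h(P,Q)^2$ uniformly on $S$ as $h(P,Q)\to0$.
- **(A2′)** $\mathcal X$ is finite and $S$ is convex.

Condition (A1) holds whenever balls have mass at least $\exp(-r^{-O(1)})$, as is typical for both parametric and nonparametric priors. Condition (A2) holds on compact subsets of regular exponential families, by Taylor expansion. By Lemma 2.1 below, it also holds for any class whose log-densities form a compact set in the supremum norm, such as a Hölder ball. Condition (A2′) covers all Beta and Dirichlet reservoirs.

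**Theorem 1.4.** *Let $\mu$ be admissible. For every objective $F$, every $\beta'<\beta$ and every sequence of $N$-sample algorithms,*
$$\limsup_{N\to\infty}\mathcal E_N[F(P_{i^*})<\beta]\le c_\mu(\beta').$$

The function $c_\mu$ is monotone, hence left-continuous outside a countable set. So Theorems 1.2 and 1.4 give Theorem 1.1.

These results are asymptotic, and our algorithm is not designed to be practical. When $c_\mu(\beta)=\infty$, they show that failure is rarer than $\exp(-CN/\log^2N)$ for every $C$, but they do not identify the faster rate.

#### Examples

In each example $F$ is the mean.

*Bernoulli arms.* Taking $S=[0,1]$ and $A=[\alpha,1]$ in Theorem 1.2(b) gives the upper bound in (1.1) for all $\alpha,\beta,\eta$ simultaneously.

Now let $\alpha_N\ge\varepsilon$ be the unknown $(1-\eta)$-quantile of $\mu_N$. Pass to subsequences along which $\alpha_N$ converges and use the continuity of $c_{\alpha,\beta}$. This gives the exponent $c_{\alpha_N,\alpha_N-\varepsilon}-o(1)$ at level $\alpha_N-\varepsilon$, so the side conditions for unknown $\alpha$ in [GS23] can be dropped. (The informal counterexample in Section 1.4 there compares two different failure events and does not conflict with this.)

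*Gaussian arms on a curve.* Let the mean $m$ be uniform on $[m_-,m_+]$, and let the standard deviation be a smooth function $\sigma(m)>0$. For $m_-<\beta<m_+$,
$$
c_\mu(\beta)=\frac12\Big(\int_\beta^{m_+}\frac{\sqrt{1+2\sigma'(m)^2}}{\sigma(m)}\,dm\Big)^2 .
$$
If $\sigma\equiv1$, this is $(m_+-\beta)^2/2$. Small rapid oscillations of $\sigma$ make it arbitrarily large. Thus features of the outcomes that are irrelevant to the objective can determine the optimal exponent.

*Gaussian arms with free variance.* Let $(m,\sigma)$ be uniform on $[m_-,m_+]\times[1,\sigma_+]$, where $m_-<\beta<m_+$ and $\sigma_+^2>1+(m_+-\beta)^2/2$. The Fisher metric $(dm^2+2d\sigma^2)/\sigma^2$ is hyperbolic. The shortest path from $(m_+,1)$ to $\{m\le\beta\}$ keeps $(m-\beta)^2/2+\sigma^2$ constant, so it stays in the rectangle. Truncating its coordinates gives a path that is no longer from any other starting point. Hence
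$$
c_\mu(\beta)=\operatorname{arcsinh}^2\big((m_+-\beta)/\sqrt2\big).
$$
The same sampling rule attains both Gaussian exponents.

## 2 The Fisher–Rao Distance

### 2.1 Comparison with Relative Entropy

**Lemma 2.1.** *If $\sqrt{dP/dQ}\le1+b$ with $b\ge0$, then $\mathrm{KL}(P\|Q)\le(1+b)h(P,Q)^2/2$. In particular, on a finite space,*
$$
\mathrm{KL}(P\|Q)\le\frac{h(P,Q)^2}{2}\Big(1+\frac{h(P,Q)}{2\sqrt{\min_xQ(x)}}\Big). \tag{2.1}
$$

*Proof.* Let $y=\sqrt{dP/dQ}$ and $\varphi(y)=2y^2\log y-y^2+1$. Then $\mathrm{KL}(P\|Q)=\int\varphi(y)\,dQ$ and $h^2=4\int(y-1)^2dQ$. We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''=4+4\log y\le4(1+b)$ on $(0,1+b]$. Hence $\varphi(y)\le2(1+b)(y-1)^2$, which gives the first claim. For (2.1), use $y(x)-1\le h/(2\sqrt{Q(x)})$. ∎

### 2.2 Quantization and Chains

Fix continuous functions $f_1,f_2,\dots:\mathcal X\to[0,1]$ that separate points, with each function repeated infinitely often. Given an outcome $x$, draw independent bits $Z_j\sim\mathrm{Ber}(f_j(x))$. Let $\pi_kP$ be the law of $(Z_1,\dots,Z_k)$ when $x\sim P$. Thus $\pi_k$ is a continuous map from $\mathcal P$ to the simplex $\Delta_k$ of laws on $\{0,1\}^k$.

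By the law of large numbers, the whole sequence $(Z_j)$ determines $x$ almost surely. Passing from $x$ to $(Z_j)$ therefore preserves $h$, and martingale convergence gives
$$
h(\pi_kP,\pi_kQ)\uparrow h(P,Q). \tag{2.2}
$$

Set $\varrho=4^{-k}$ and define a smoothed Hellinger metric on $\Delta_k$ by
$$
g(p,q)=2\Big(\sum_z\big(\sqrt{p(z)+\varrho}-\sqrt{q(z)+\varrho}\big)^2\Big)^{1/2}.
$$
By concavity of the square root and the bound $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,
$$
g\le h\le g+4\cdot2^{-k/2},\qquad h(p,q)\le2\sqrt{2^k\|p-q\|}. \tag{2.3}
$$

**Definition 2.2.** Let $A,B\subseteq S\subseteq\mathcal P$ be closed. A *$k$-chain from $A$ to $B$ in $S$* is a sequence $p_0,\dots,p_J\in\Delta_k$, with $J\ge1$, such that in the norm $\|\cdot\|$:

- consecutive terms are within $\varrho$ of each other;
- every term is within $5\varrho$ of $\pi_kS$;
- $p_0$ is within $5\varrho$ of $\pi_kA$, and $p_J$ is within $5\varrho$ of $\pi_kB$.

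Its *length* is $\sum_jg(p_{j-1},p_j)$.

The algorithm observes chains rather than curves. The next lemma shows that chains cannot be much shorter.

**Lemma 2.3.** *Let $0<\ell<d_S(A,B)$. There are closed neighborhoods $A',B'$ of $A,B$ relative to $S$ such that, for all large $k$, every $k$-chain from $A'$ to $B'$ in $S$ has length greater than $\ell$.*

*Proof.* Let $A_n,B_n\subseteq S$ be the closed $1/n$-neighborhoods of $A,B$ in a metric for the weak topology. If the lemma fails, then for each $n$ there are $k_n\ge n$ and a $k_n$-chain $p_0,\dots,p_J$ from $A_n$ to $B_n$ of length at most $\ell$.

Choose $P^{(j)}\in S$ with $\|\pi_{k_n}P^{(j)}-p_j\|\le5\cdot4^{-k_n}$, taking $P^{(0)}\in A_n$ and $P^{(J)}\in B_n$. Let $s_j$ be the length of $p_0,\dots,p_j$. Put $\gamma_n(0)=P^{(0)}$. For $0<s\le\ell$, put $\gamma_n(s)=P^{(j)}$ for the largest $j$ with $s_j\le s$. In particular $\gamma_n(\ell)\in B_n$. By (2.3) each step has length $O(2^{-k_n/2})$, and so
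$$
h\big(\pi_{k_n}\gamma_n(s),\pi_{k_n}\gamma_n(s')\big)\le|s-s'|+O(2^{-k_n/2}).
$$
By (2.2), the same bound holds with $\pi_k$ on the left for every $k\le k_n$.

By Tychonoff's theorem, $(\gamma_n)$ has a cluster point $\gamma\in S^{[0,\ell]}$. Continuity of $\pi_k$ gives $h(\pi_k\gamma(s),\pi_k\gamma(s'))\le|s-s'|$ for every $k$. So $\gamma$ is $1$-Lipschitz by (2.2). It starts in $A$ and ends in $B$, contradicting $\ell<d_S(A,B)$. ∎

## 3 Lower Bound for Fixed Budget

In this section we prove Theorem 1.4.

### 3.1 Scripted Adversaries

A *script* is a random family $(Q_1,\dots,Q_N;\Theta_0,\dots,\Theta_J)$ of elements of $\mathcal P$. The adversary gives each arm an independent script and draws its $t$-th outcome from $Q_t$. When the algorithm stops, the adversary declares that the arm's true law was one of the $\Theta_j$. The next lemma bounds the cost of doing so.

**Lemma 3.1.** *Let $B\subseteq\mathcal P$ be Borel and $1\le t_0<t_1\le N$. Let $j:\{0,\dots,N\}\to\{0,\dots,J\}$ satisfy $j(n)=0$ exactly when $n\le t_0$, and $j(n)=J$ when $n\ge t_1$. Suppose a script has the following properties, the last three almost surely.*

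1. *$\Theta_0$ has law $\mu$, and the law of each $\Theta_j$ is at most $e^H\mu$.*
2. *$Q_t=\Theta_0$ for $t\le t_0$, and $\Theta_J\in B$.*
3. *$Q_t\ll\Theta_j$ and $\mathbb E_{Q_t}\log^2\frac{dQ_t}{d\Theta_j}\le V^2$ for all $t$ and all $j\ge1$.*
4. *$\sum_{t\le n}\mathrm{KL}(Q_t\|\Theta_{j(n)})\le\lambda n$ for $t_0<n\le N$.*

*Then, with $u=1+N/t_0$, every $N$-sample algorithm satisfies*
$$
\mathbb P[P_{i^*}\in B]\ge\exp\big(-\lambda N-uH-Vt_1-V\sqrt{uJN}\big).
$$

*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic. Since arms are i.i.d., we may also assume that it uses only arms $1,\dots,N+1$.

Let $n_i$ be the number of samples of arm $i$. Give the output arm the label $j_{i^*}=J$, and every other arm the label $j_i=j(n_i)$. The labels are functions of the transcript, and at most $u$ of them are nonzero. Let $E_{\mathbf j}$ be the event that the label vector is $\mathbf j$.

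Take an independent script $(Q_{i,t};\Theta_{i,j})$ for each arm. Let $\mathbb P_{\mathbf j}$ be the law of the transcript when arm $i$ has law $\Theta_{i,j_i}$. For each possible $\mathbf j$, the joint law of $(\Theta_{i,j_i})_i$ is at most $e^{uH}\mu^{\otimes(N+1)}$. On $E_{\mathbf j}$, the output arm has label $J$, so its law lies in $B$. Therefore
$$
\mathbb P[P_{i^*}\in B]\ge e^{-uH}\,\mathbb E\sum_{\mathbf j}\mathbb P_{\mathbf j}[E_{\mathbf j}], \tag{3.1}
$$
where the expectation is over the scripts.

Let $\mathbb Q$ be the joint law of scripts and transcript when the $t$-th outcome $X_{i,t}$ of arm $i$ is drawn from $Q_{i,t}$. Given the scripts, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_{\mathbf j}$ on $E_{\mathbf j}$ is
$$
\Xi=\sum_{i:\,j_i\ge1}\ \sum_{t\le n_i}\log\frac{dQ_{i,t}}{d\Theta_{i,j_i}}(X_{i,t}).
$$
Arms with label $0$ contribute nothing, by property 2. The right side of (3.1) is thus at least $e^{-uH}\mathbb E_{\mathbb Q}e^{-\Xi}$, which by Jensen's inequality is at least $\exp(-uH-\mathbb E_{\mathbb Q}\Xi)$.

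For each fixed $i$ and $j\ge1$, set
$$
Y_{i,j}=\sum_{t\le n_i}\Big(\log\frac{dQ_{i,t}}{d\Theta_{i,j}}(X_{i,t})-\mathrm{KL}(Q_{i,t}\|\Theta_{i,j})\Big).
$$
Under $\mathbb Q$ and given the scripts, this is the final value of a martingale over the $N$ time steps. Hence $\mathbb E_{\mathbb Q}Y_{i,j}^2\le V^2\,\mathbb E_{\mathbb Q}n_i$. By Cauchy–Schwarz,
$$
\mathbb E_{\mathbb Q}\sum_{i:\,j_i\ge1}|Y_{i,j_i}|\le\Big(u\,\mathbb E_{\mathbb Q}\sum_{i,j}Y_{i,j}^2\Big)^{1/2}\le V\sqrt{uJN}.
$$
It remains to add the relative entropies. By property 4, those of arm $i$ sum to at most $\lambda n_i$, unless $i=i^*$ and $n_i<t_1$. In that case they sum to at most $Vt_1$, by property 3. So $\mathbb E_{\mathbb Q}\Xi\le\lambda N+Vt_1+V\sqrt{uJN}$. ∎

### 3.2 Proof of Theorem 1.4 under (A2)

Let $S=S_\mu$ and $B=\{F<\beta\}$. We may assume $c_\mu(\beta')<\infty$. Fix $\ell>\sqrt{2c_\mu(\beta')}$. Take $\varepsilon\in(0,1/4)$ so small that $\ell-2\varepsilon>\sqrt{2c_\mu(\beta')}$ and that every law within $h$-distance $\varepsilon$ of $\{F\le\beta'\}$ lies in $B$. The latter is possible because $F$ is uniformly continuous.

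For each $P\in S$ there is a $1$-Lipschitz curve $\gamma_P:\mathbb R\to S$ that equals $P$ on $(-\infty,0]$ and equals a fixed element of $\{F\le\beta'\}$ on $[\ell-2\varepsilon,\infty)$. Set
$$
t_0=\lceil N^\varepsilon\rceil,\qquad t_1=N^{1-\varepsilon},\qquad v=\frac{\ell}{(1-3\varepsilon)\log N},\qquad s(t)=v\log\frac t{t_0},\qquad r=\varepsilon v .
$$
Let $J=\lceil(1+\ell/v)/\varepsilon\rceil$, and for $n>t_0$ let $j(n)=\min\{J,\lceil\varepsilon^{-1}\log(n/t_0)\rceil\}$. For large $N$ we have $j(n)=J$ whenever $n\ge t_1$.

By (A1), any family of disjoint balls of radius $r/2$ centered in $S$ has bounded size. So $S$ has a finite $r$-net. The script is generated as follows.

- Draw $\Theta_0\sim\mu$. Let $P$ be the first net point within distance $r$ of $\Theta_0$, and let $\gamma=\gamma_P$.
- Put $Q_t=\Theta_0$ for $t\le t_0$, and $Q_t=\gamma(s(t))$ for $t>t_0$.
- For $j\ge1$, draw $\Theta_j$ from $\mu$ conditioned on the ball of radius $r$ around $\gamma(v(\varepsilon j-1))$.

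Since $r=\Theta(1/\log N)$, (A1) gives property 1 with $H=N^{o(1)}$. Property 2 holds because $v(\varepsilon J-1)\ge\ell$. Property 3 holds with $V=O(1)$ by (A2).

We turn to property 4. For every $t$, the law $Q_t$ is within $\varepsilon v$ of $\gamma(s(t))$. For $n>t_0$, the law $\Theta_{j(n)}$ is within $2\varepsilon v$ of $\gamma(s(n)-v)$. This remains true when the minimum in $j(n)$ is active, since $\gamma$ is constant beyond $\ell$. Hence
$$
h(Q_t,\Theta_{j(n)})\le v\big(|1+\log(t/n)|+3\varepsilon\big),\qquad t\le n. \tag{3.2}
$$
By (A2), relative entropy is bounded on $S\times S$, and there is a constant $C_\varepsilon$ for which
$$
\mathrm{KL}\le(1+\varepsilon)h^2/2+C_\varepsilon h^3\quad\text{on }S\times S. \tag{3.3}
$$
As $n\to\infty$, the averages of $|1+\log(t/n)|^2$ over $t\le n$ tend to $\int_0^1(1+\log x)^2dx=1$. The averages of the cubes stay bounded. Since $v\to0$, (3.2) and (3.3) give property 4 for large $N$, with $\lambda=(1+O(\varepsilon))v^2/2$.

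The other three terms in Lemma 3.1 are at most $N^{1-\varepsilon/2+o(1)}$. Thus $\limsup\mathcal E_N[P_{i^*}\in B]\le(1+O(\varepsilon))\ell^2/2$. Let $\varepsilon\to0$ and then $\ell\downarrow\sqrt{2c_\mu(\beta')}$. ∎

### 3.3 Proof of Theorem 1.4 under (A2′)

Now (3.3) can fail near the boundary of the simplex. We therefore first move slowly into the interior.

By convexity, some $U\in S$ charges every outcome that is charged by any member of $S$. Discard the other outcomes, and let $a=\min_x\sqrt{U(x)}>0$. For $0\le z\le1/2$, write $P^z=(1-z^2)P+z^2U\in S$. Monotonicity of $h$ under Markov kernels gives
$$
h(P^z,Q^z)\le h(P,Q),\qquad h(P^z,P^{z'})\le h\big(\mathrm{Ber}(z^2),\mathrm{Ber}(z'^2)\big)\le3|z-z'| .
$$

Repeat the construction of Section 3.2 with the radius $r=a\varepsilon v/6$ and the curve
$$
\gamma(s)=\gamma_P(s-2\varepsilon)^{z(s)},\qquad z(s)=\frac\varepsilon6\min\{\varepsilon,\max\{v,s\}\}.
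$$
This curve is $1$-Lipschitz, and it is $(\varepsilon/2)$-Lipschitz on $(-\infty,2\varepsilon]$. For $s\le0$ it is within $\varepsilon v/2$ of $P$. For $s\ge\ell$ it is constant and within $\varepsilon^2/2$ of $\{F\le\beta'\}$. So properties 1 and 2 and the bound (3.2) hold as before.

Every coordinate of $\gamma(s)$ has square root at least $az(s)\ge r$. Moving a distance $r$ changes these square roots by at most $r/2$. Hence, for $j\ge1$,
$$
\min_x\sqrt{\Theta_j(x)}\ \ge\ \frac a2\,z\big(v(\varepsilon j-1)\big)\ \ge\ \frac r2 . \tag{3.4}
$$
This gives property 3 with $V=O(\log\log N)$. For property 4 there are two cases.

If $s(n)\ge2\varepsilon$, then (3.4) bounds $\min_x\sqrt{\Theta_{j(n)}(x)}$ below by $a\varepsilon^2/12$. By (2.1), the inequality (3.3) holds for the pairs $(Q_t,\Theta_{j(n)})$. The earlier calculation then applies.

If $s(n)<2\varepsilon$, only the slow part of $\gamma$ is involved. So $h(Q_t,\Theta_{j(n)})\le\varepsilon vw_t$, where $w_t=3+|1+\log(t/n)|$. By (2.1) and (3.4),
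$$
\sum_{t\le n}\mathrm{KL}(Q_t\|\Theta_{j(n)})\le\frac{\varepsilon^2v^2}2\sum_{t\le n}w_t^2\Big(1+\frac{6w_t}a\Big)=O(\varepsilon^2/a)\,v^2n .
$$
Since $a$ does not depend on $\varepsilon$, this is at most $v^2n/2$ for small $\varepsilon$. The proof now concludes as before. ∎

**Remark 3.2.** Some lower bound on the mass of balls is needed. Consider Bernoulli arms with $S_\mu=[0,1]$ and $\mu([\frac12-r,\frac12+r])\le\exp(-\exp(r^{-3}))$ for small $r$. Take $r=\log^{-1/3}N$. Up to an error $(N+1)e^{-N}$, we may condition the reservoir to avoid this interval.

Sample one arm at a time, discard it at the first time $T$ its running mean is at most $1/2$, and output the current arm. Then $\mathbb P[T=\infty]=\Omega(1)$, and $\mathbb P[T=t]\le e^{-2r^2(t-1)}$ by Hoeffding's inequality. Hence $\mathbb E[e^{\lambda T};T<\infty]\le1-\Omega(1)$ for some $\lambda=\Omega(r^4)$. Summing a geometric series, the probability of reaching no arm with $T=\infty$ is $O(e^{-\lambda N})$. So failure at level $1/2$ has probability $\exp(-\Omega(N/\log^{4/3}N))$, although $c_\mu(1/2)=\pi^2/8$.

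## 4 A Universally Optimal Algorithm

In this section we prove Theorem 1.2. The main step is a procedure, Algorithm 1, that takes a resolution $k$ and a budget $N$ and returns a short list of arms called *winners*. As before, $\varrho=4^{-k}$.

**Proposition 4.1.** *For each $k\ge2$ there are $R=R(k)$ and $N_k$ with the following property. For $N\ge N_k$, Algorithm 1 uses at most $N$ samples and returns at most $R$ winners. Moreover, let $A,B\subseteq S$ be closed, with $\mu(S)=1$ and $\mu(A)\ge1/k$. Suppose $\ell\in[1/k,k]$ and every $k$-chain from $A$ to $B$ in $S$ has length greater than $\ell$. Then*
$$
\mathbb P[\text{every winner has its law in }B]\le\exp\Big(-(1-8\varrho)\frac{\ell^2N}{2\log^2N}\Big).
$$

The event in question includes the case of an empty list.

### 4.1 Reduction to a Known Budget

*Proof of Theorem 1.2 from Proposition 4.1.* Choose $k(n)\to\infty$ so slowly that $n\ge N_{k(n)}$ and $R(k(n))\le\log\log n$ for all large $n$.

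The sampling rule runs in epochs $\nu=\nu_0,\nu_0+1,\dots$, with $\nu_0$ a large constant. Each epoch uses its own fresh arms. Epoch $\nu$ runs Algorithm 1 with budget $n_\nu=\lceil e^{\sqrt\nu}\rceil$ and resolution $k(n_\nu)$. It then draws $\lceil n_\nu/\sqrt{\log n_\nu}\rceil$ new outcomes from each winner $i$, whose empirical law we call $\widehat P_i\in\mathcal P$. We pad the epoch with unused samples so that its length is deterministic and equal to $(1+o(1))n_\nu$.

At time $N$, call an epoch *recent* if it is complete and $n_\nu\ge N/\log^{5/4}N$. The output $i^*$ is the winner of a recent epoch that maximizes $F(\widehat P_i)$, or any arm if there is no such winner.

We have $\sum_{\nu'\le\nu}n_{\nu'}=(2+o(1))n_\nu\log n_\nu$. So the unfinished epoch has length $O(N/\log N)$, and the complete epochs that are not recent have total length $O(N/\log^{1/4}N)$. Therefore
$$
\sum_{\nu\text{ recent}}n_\nu=(1-o(1))N. \tag{4.1}
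$$

For part (a), take $S=S_\mu$ and $A=\{P\}$ for an arbitrary $P\in S$. For part (b), take $S$ and $A$ as given. Let $B=S\cap\{F\le\beta\}$. There is nothing to prove if $B$ is empty or $d_S(A,B)=0$. Otherwise fix $0<\ell<d_S(A,B)$, and take $A',B'$ from Lemma 2.3. In both parts, the reservoir mass of $A'$ is bounded below by a positive constant. By compactness, $B'\supseteq S\cap\{F\le\beta+2\kappa\}$ for some $\kappa>0$.

If $F(P_{i^*})\le\beta$, then one of two events occurs.

The first is that some recent winner has $|F(\widehat P_i)-F(P_i)|>\kappa$. By uniform continuity of $F$, this forces one of finitely many fixed bounded test functions to have an empirical mean that is off by a fixed amount. There are at most $\log^3N$ recent winners, and each $\widehat P_i$ uses at least $N/\log^{7/4}N$ outcomes. By Hoeffding's inequality, this event has probability $\exp(-\Omega(N/\log^{7/4}N))$, which is negligible.

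The second is that all recent winners have laws in $B'$. For large $N$, Proposition 4.1 applies to each recent epoch with the sets $A',B'$. The epochs are independent, so by (4.1) this event has probability at most $\exp(-(1-o(1))\ell^2N/(2\log^2N))$.

Let $\ell\uparrow d_S(A,B)$. In part (a), also take the supremum over $P$. ∎

### 4.2 The Fixed Budget Algorithm

From now on $k\ge2$ is fixed and $N$ is large. **All asymptotic notation depends only on $k$.** Every outcome is replaced by its first $k$ random bits from Section 2.2. Thus arm $i$ has law $p_i^*=\pi_kP_i$, and empirical laws lie in $\Delta_k$.

Partition $\Delta_k$ into finitely many Borel *cells* of diameter at most $\varrho$. Let $\Gamma$ be their number, and put
$$
R=\Gamma/\varrho,\qquad\Lambda=\lceil\log N\rceil,\qquad M=\frac{(1-2\varrho)N}{R\Lambda},
$$
$$
t_0=\Lambda^4,\qquad t_j=\lceil(1+\varrho)t_{j-1}\rceil,\qquad m_j=t_j-t_{j-1}.
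$$
Let $J$ be the largest index with $t_J\le N/\Lambda^{3/2}$. For $1\le j\le J$, let $K_j=\lfloor M/t_j\rfloor$ and $D_j=K_j-K_{j+1}$, where $K_{J+1}=0$.

---

**Algorithm 1.** Give every cell the index $+\infty$. Repeat the following round $R$ times.

1. **Select** a cell $\mathcal C$ of highest index.

2. **Screen** fresh arms one at a time. For $s=1,2,3,4$, sample the current arm until it has $\Lambda^s$ samples, and discard it if its empirical law is at distance more than $s\varrho$ from $\mathcal C$. Stop when $K_1$ arms have passed all four checks; these become *active*. Abort the round if this does not happen within $\varrho N/R$ samples.

3. **Race.** For stages $j=1,\dots,J$:
   - Sample each of the $K_j$ active arms $m_j$ more times. Let $q_{i,j}$ be the empirical law of this batch, and $p_{i,j}$ the empirical law of all $t_j$ samples of arm $i$. Its *mileage* is $L_{i,j}=\sum_{j'=1}^jg(p_{i,j'-1},p_{i,j'})$.
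   - Say that arm $i$ *jumps* if $\|q_{i,j}-p_{i,j-1}\|>\varrho$. Abort the round if more than $\varrho D_j$ arms jump.
   - Say that arm $i$ is *isolated* if at most $\varrho D_j/\Gamma$ active arms have their current empirical law in the cell of $p_{i,j}$.
   - Remove all arms that jump or are isolated; call these *flagged*. Then remove arms in decreasing order of mileage until $K_{j+1}$ remain.

4. **Score.** The last arm removed in stage $J$ is the round's *winner*, and its mileage is the round's *score*. An aborted round has no winner and score $-1$. Replace the index of $\mathcal C$ by the score.

---

At most $2\varrho D_j<D_j$ arms are flagged in stage $j$. So the removal step is well defined, and a winner is never flagged.

We have $K_j\ge K_J=\Omega(\sqrt\Lambda)$ and $\log(1+\varrho)\ge\varrho/(1+\varrho)$. Hence, uniformly in $j$,
$$
m_j=(\varrho+o(1))t_{j-1},\quad K_jt_j=(1-o(1))M,\quad D_j\ge\frac{\varrho K_j}2,\quad J\le\frac{(1+\varrho)\Lambda}{\varrho}. \tag{4.2}
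$$
In particular,
$$
D_jm_j=\Omega(N/\Lambda),\qquad t_J=\Omega(N/\Lambda^{3/2}). \tag{4.3}
$$
A race uses $\sum_jK_jm_j\le(1+o(1))M\Lambda\le(1-\varrho)N/R$ samples. Thus each round uses at most $N/R$ samples, as required.

### 4.3 Analysis of Algorithm 1 in the Screening Phase

**Lemma 4.2.** *Suppose $\mu\{P:\pi_kP\in\mathcal C\}\ge\eta_k:=1/(k\Gamma)$. Conditionally on the past, a round at $\mathcal C$ aborts during screening with probability at most $\exp(-\Omega(N/\Lambda^{3/2}))$.*

*Proof.* Let screening run with no time limit, and let $T$ be the number of samples spent on one fresh arm. By Hoeffding's inequality, the empirical law of $t$ samples is farther than $\varrho/2$ from $p_i^*$ with probability $O(e^{-\varrho^2t/2})$. So a fresh arm passes with probability at least $\eta_k-o(1)$.

If an arm is discarded at check $s\ge2$, then its empirical laws at checks $s-1$ and $s$ differ by more than $\varrho$. Whatever its true law, this has probability $O(e^{-\varrho^2\Lambda^{s-1}/2})$. With $\lambda=\Lambda^{-3/2}$, we get
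$$
\mathbb E[e^{\lambda T};\text{discarded}]\le e^{\lambda\Lambda}(1-\eta_k+o(1))+\sum_{s=2}^4O\big(e^{\Lambda^{s-3/2}-\varrho^2\Lambda^{s-1}/2}\big)\le1-\frac{\eta_k}2 .
$$

Let $\Sigma$ be the number of samples spent on discarded arms before $K_1$ arms pass. Summing a geometric series for each of the $K_1$ waiting periods gives $\mathbb Ee^{\lambda\Sigma}\le(2/\eta_k)^{K_1}=\exp(O(N/\Lambda^5))$. The arms that pass use only $K_1t_0=O(N/\Lambda)$ samples. So an abort requires $\Sigma\ge\varrho N/(2R)$, and Markov's inequality finishes the proof. ∎

### 4.4 Analysis of Algorithm 1 in the Racing Phase

For an arm $i$ that enters a race, define its *surprise*
$$
W_i=t_0\,\mathrm{KL}(p_{i,0}\|p_i^*)+\sum_jm_j\,\mathrm{KL}(q_{i,j}\|p_i^*),
$$
where $j$ ranges over the stages in which it is sampled. Let $W=\sum_iW_i$ be the total over all rounds. The next lemma is the only probabilistic input needed for the races.

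**Lemma 4.3.** *For every $w\ge0$, $\ \mathbb P[W\ge w]\le\exp(-w+O(N/\Lambda^3))$.*

*Proof.* Condition on the laws of the arms. Generate in advance a table containing the first $N$ quantized outcomes of each of the first $N$ arms. The sum $W$ runs over disjoint blocks of this table. Each block has size at least $\varrho\Lambda^4$, so there are $O(N/\Lambda^4)$ of them.

A block and its empirical law can be specified in at most $N^3(N+1)^{2^k}$ ways. Hence there are $\exp(O(N/\Lambda^3))$ possible specifications of all the blocks.

The probability that $m$ i.i.d. samples from $p$ have empirical law $q$ is at most $e^{-m\mathrm{KL}(q\|p)}$ [CT06, Theorem 11.1.4]. So the table agrees with any fixed specification of surprise at least $w$ with probability at most $e^{-w}$. Take a union bound. ∎

We next show that motion creates surprise. Define
$$
I_{i,j}=t_{j-1}\mathrm{KL}(p_{i,j-1}\|p_{i,j})+m_j\mathrm{KL}(q_{i,j}\|p_{i,j}),\qquad g_{i,j}=g(p_{i,j-1},p_{i,j}).
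$$

**Lemma 4.4.** *If arm $i$ is sampled in stage $j$, then*
$$
W_i\ge2t_j\|p_{i,j}-p_i^*\|^2+\sum_{j'=1}^jI_{i,j'} . \tag{4.4}
$$
*If it jumps in stage $j$, then $I_{i,j}\ge\varrho^2m_j/4$. If it does not, then*
$$
I_{i,j}\ge(1-o(1))\,\frac M{2\varrho}\cdot\frac{g_{i,j}^2}{K_j}. \tag{4.5}
$$

*Proof.* Write $p=p_{i,j-1}$, $q=q_{i,j}$ and $p'=p_{i,j}$, so that $t_jp'=t_{j-1}p+m_jq$. Expanding the logarithms gives
$$
t_{j-1}\mathrm{KL}(p\|p_i^*)+m_j\mathrm{KL}(q\|p_i^*)=t_j\mathrm{KL}(p'\|p_i^*)+I_{i,j}.
$$
Telescoping and Pinsker's inequality give (4.4).

With $\psi(x)=x\log x$, we have $I_{i,j}=\sum_z[t_{j-1}\psi(p(z))+m_j\psi(q(z))-t_j\psi(p'(z))]$. Since $\psi''(x)=1/x$, strong convexity gives
$$
I_{i,j}\ge\frac{t_{j-1}m_j}{2t_j}\,\chi,\qquad\text{where }\ \chi=\sum_{z:\,q(z)\ne p(z)}\frac{(q(z)-p(z))^2}{\max\{p(z),q(z)\}} .
$$
A jump makes $\chi\ge\varrho^2$, which gives the second claim.

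Without a jump, $\max\{p(z),q(z)\}\le\min\{p(z),q(z)\}+\varrho$ for every $z$. The mean value theorem then gives
$$
g_{i,j}^2\le\sum_z\frac{(p'(z)-p(z))^2}{\min\{p(z),q(z)\}+\varrho}\le\Big(\frac{m_j}{t_j}\Big)^2\chi .
$$
So $I_{i,j}\ge t_{j-1}t_j\,g_{i,j}^2/(2m_j)$, and (4.2) yields (4.5). ∎

The next lemma produces the sharp constant.

**Lemma 4.5.** *If a round has a winner and score $L$, then the total surprise of its arms is at least*
$$(1-6\varrho)\frac{L^2N}{2R\Lambda^2}.$$

*Proof.* Let $\mathcal U_j$ be the set of arms that are sampled in stage $j$ and are never flagged. Then
$$
|\mathcal U_j|\ge\sum_{j'\ge j}(1-2\varrho)D_{j'}=(1-2\varrho)K_j .
$$
The set $\mathcal U_{j+1}$ is obtained from $\mathcal U_j$ by deleting arms of largest mileage, which cannot raise the average mileage. The winner has the least mileage in $\mathcal U_J$. By induction on the stage,
$$
L\le\sum_{j=1}^J\frac1{|\mathcal U_j|}\sum_{i\in\mathcal U_j}g_{i,j}.
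$$
Cauchy–Schwarz then gives
$$
L^2\le\frac J{1-2\varrho}\sum_{j=1}^J\sum_{i\in\mathcal U_j}\frac{g_{i,j}^2}{K_j}.
$$
By (4.4), (4.5) and (4.2), the surprise of the round is at least
$$
(1-o(1))\frac{(1-2\varrho)M}{2\varrho J}L^2\ \ge\ (1-o(1))\frac{(1-2\varrho)^2}{1+\varrho}\cdot\frac{L^2N}{2R\Lambda^2}.
$$
Finally, $(1-2\varrho)^2/(1+\varrho)\ge1-5\varrho$. ∎

The last lemma shows that winners follow the unknown support.

**Lemma 4.6.** *Suppose all arms have laws in $S$, and $W\le N/\Lambda^{7/4}$. Then no round aborts during its race. Moreover, every winner $i$ satisfies:*

1. *$\|p_{i,j}-p_{i,j-1}\|\le\varrho$ for $1\le j\le J$;*
2. *$p_{i,j}$ is within $2\varrho$ of $\pi_kS$ for $1\le j\le J$;*
3. *$\|p_{i,J}-p_i^*\|\le\varrho$.*

*Proof.* An abort in stage $j$ requires more than $\varrho D_j$ jumps. By Lemma 4.4 and (4.3), this would force $W=\Omega(N/\Lambda)$.

Claim 1 holds because winners never jump, and $p_{i,j}$ lies on the segment from $p_{i,j-1}$ to $q_{i,j}$.

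For claim 2, recall that the winner is not isolated. So more than $\varrho D_j/\Gamma$ active arms $i'$ have $p_{i',j}$ in its cell. If all of them had $\|p_{i',j}-p_{i'}^*\|>\varrho$, then (4.4) and (4.3) would again force $W=\Omega(N/\Lambda)$. Hence one of them is within $\varrho$ of $\pi_kS$, and the cell has diameter at most $\varrho$.

If claim 3 failed, then (4.4) would give $W\ge2\varrho^2t_J=\Omega(N/\Lambda^{3/2})$. ∎

### 4.5 Proof of Proposition 4.1

Since $\mu(A)\ge1/k$, some cell $\mathcal C^*$ satisfies $\mu\{P\in A:\pi_kP\in\mathcal C^*\}\ge1/(k\Gamma)$. In particular $\mathcal C^*$ meets $\pi_kA$. Put
$$
w=(1-7\varrho)\frac{\ell^2N}{2\Lambda^2}.
$$
Let $G$ be the event that $W<w$ and that no round at $\mathcal C^*$ aborts during screening. By Lemmas 4.2 and 4.3, and because $1/k\le\ell\le k$,
$$
\mathbb P[G^c]\le R\,e^{-\Omega(N/\Lambda^{3/2})}+e^{-w+O(N/\Lambda^3)}\le\exp\Big(-(1-8\varrho)\frac{\ell^2N}{2\log^2N}\Big)
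$$
for $N\ge N_k$. It remains to show that on $G$ some winner has its law outside $B$.

Suppose instead that $G$ holds and every winner has its law in $B$. Since $w\le N/\Lambda^{7/4}$, Lemma 4.6 applies. Thus every round at $\mathcal C^*$ has a winner $i$. By screening, $p_{i,0}$ is within $4\varrho$ of $\mathcal C^*$, and hence within $5\varrho$ of $\pi_kA$. Together with Lemma 4.6, this shows that $p_{i,0},\dots,p_{i,J}$ is a $k$-chain from $A$ to $B$ in $S$. Its length is the score of the round, which therefore exceeds $\ell$.

It follows that the index of $\mathcal C^*$ always exceeds $\ell$. So a cell that once receives a score of at most $\ell$ is never selected again. Hence at least $R-\Gamma=(1-\varrho)R$ rounds have score greater than $\ell$. Different rounds use different arms, so Lemma 4.5 gives
$$
W\ge(1-\varrho)(1-6\varrho)\frac{\ell^2N}{2\Lambda^2}\ge w .
$$
This contradicts $G$, and completes the proofs of Proposition 4.1 and Theorem 1.2. ∎
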